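# Fitting Voting Trees of Restricted Shape: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who learns a voting tree from examples may wish to restrict its shape. We determine which restrictions make it hard to decide whether a consistent tree exists. Fix a class of shapes that is closed under deleting leaves, place no further bound on the size of the tree, and label no leaves in advance. The problem is in P if the class is finite or contains every shape, and it is PSPACE-complete for every other class. For each of the hard classes, it is PSPACE-hard even to distinguish a perfect fit from agreement with a polynomially small fraction of the examples. Moreover, unless NP = RP, polynomial-size trees from such a class cannot be efficiently PAC-learned, using hypotheses from that class, to any constant accuracy.

## Introduction

Procaccia, Zohar, Peleg and Rosenschein (2007; 2009) proposed to design voting rules by learning. The designer names the winners of some sample elections, and an algorithm looks for a voting tree that reproduces them. They showed that polynomially many examples suffice for trees of polynomial size. The remaining difficulty is to find a tree that fits the examples.

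### Voting Trees and Their Shapes

Let $A$ be a set of $m$ alternatives. A *tournament* on $A$ specifies, for every two distinct alternatives, which one beats the other; we write $a\succ b$ if $a$ beats $b$. A *voting tree* is a rooted binary tree whose leaves are labeled by alternatives, with repetitions and omissions allowed. Each internal node holds a match between the winners of its two children. The winner of the tree is the winner at its root.

The *shape* of a voting tree is the tree without its labels. Many natural restrictions on shape survive the deletion of a leaf, and we call these *hereditary*. One example is the class of "almost chains", or caterpillars, in which an incumbent faces one challenger at a time. Others are the trees with at most $c$ matches between two leaves, and the trees that can be evaluated while remembering at most $c$ intermediate winners.

### Which Shapes Are Easy to Fit?

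Procaccia et al. proved that it is NP-complete to complete a given, partially labeled tree so that it fits a training set. In their experiments almost chains were much easier to fit than balanced trees, and they surmised that feasibility depends on the shape. We turn this into a classification question: *for which hereditary classes can one efficiently decide whether some tree from the class fits the data?*

The answer (Theorem 4) is that the problem is in P for finite classes and for the class of all shapes, and PSPACE-complete for every class in between. Thus, in the worst case, excluding a single shape together with all shapes that contain it makes the problem intractable, provided infinitely many shapes remain. The hardness persists if we only want to fit a polynomially small fraction of the examples. Unless NP = RP, these classes also admit no efficient proper learning algorithm, even for polynomial-size targets (Theorem 5).

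The main obstacle is that the class is arbitrary. Its trees may use complicated subtrees as challengers, and may combine several large subtrees that each handle part of the data. Our reduction has to withstand both.

### Related Work

Srivastava and Trick (1996) studied which winners a tree can select on two tournaments, and Horan (2012) characterized the rules that trees implement. Our algorithm for unrestricted trees is an algorithmic version of this theory. Its algebraic ingredients are known (Maróti 2002; Bulatov 2006; Barto & Kozik 2012), and we prove them only to keep the classification self-contained. Our contribution is the hardness for all intermediate classes.

Fischer, Procaccia and Samorodnitsky (2011) used random caterpillars to approximate the Copeland rule. Iglesias, Ince and Loh (2014) showed that voting trees can perform arithmetic. Neither paper concerns fitting a tree to examples.

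Driving many automata with one word is a classical source of PSPACE-hardness, both exact (Kozen 1977) and approximate (Condon et al. 1995). Here all transitions must come from a tournament, so we start instead from clique reconfiguration (Ito et al. 2011; Hirahara & Ohsaka 2024). The passage from fitting to learning follows Pitt and Valiant (1988). Our main parameter, the rank of a tree, was used in learning by Ehrenfeucht and Haussler (1989). For decision trees, bounded rank is the tractable case.

## Preliminaries

A *training set* $S$ is a list of $k$ examples $(T,y)$, where $T$ is an explicitly given tournament on $A$ and $y\in A$. A tree *agrees* with $(T,y)$ if its winner in $T$ is $y$. It *fits* $S$ if it agrees with every example.

We write $t\cdot u$ for the tree whose root has subtrees $t$ and $u$. Longer products are nested to the left. Thus in $u_0\cdot u_1\cdots u_N$, the winners of $u_1,\dots,u_N$ are presented one after another as challengers.

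**Definition 1.** To *delete* a leaf is to remove it and put its sibling's subtree in place of its parent. A *minor* of a tree is the result of a sequence of deletions. A nonempty class $\mathcal H$ of shapes is *hereditary* if it is closed under minors. It is *intermediate* if it is also infinite and omits some shape.

**Definition 2.** In the problem FIT$(\mathcal H)$ we are given a training set, and asked whether some voting tree with shape in $\mathcal H$ fits it.

Let $P_r$ be the perfect binary tree of depth $r$. Let $\mathrm{Comb}(N,r)$ be the product of $N$ copies of $P_r$. The *rank*, or Strahler number, of a leaf is $0$. The rank of $t\cdot u$ is the larger of the two ranks if they differ, and their common value plus one otherwise. We use the following standard facts, each proved by a short induction.

- A tree has rank at least $r$ iff $P_r$ is a minor of it. In particular, taking minors does not increase rank.
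- A tree of rank at most $r$ has a leaf at depth at most $r$, and can be evaluated with a stack of $r+1$ intermediate winners.
- For $r\ge1$, a tree of rank at most $r$ is a product of trees of rank at most $r-1$.

Our source of hardness is the following result.

**Theorem 1.** (Hirahara & Ohsaka 2024, Theorem 1.5) *For every language $\mathcal L$ in PSPACE there are a polynomial-time verifier and polynomial-time computable binary proofs $\sigma(x),\sigma'(x)$ with the following properties. The verifier uses $O(\log|x|)$ random bits and $O(1)$ nonadaptive queries. If $x\in\mathcal L$, then $\sigma$ can be changed into $\sigma'$ one bit at a time, with every proof along the way accepted with probability $1$. If $x\notin\mathcal L$, every such sequence contains a proof accepted with probability less than $1/2$.*

A *route* between cliques $C$ and $C'$ of a graph is a sequence of cliques from $C$ to $C'$ in which consecutive cliques differ by at most one vertex. Its *width* is the size of its smallest clique. Hirahara and Ohsaka also prove that the best width is hard to approximate. We derive the precise form that we need, using a variant of the graph of Feige et al. (1996).

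**Lemma 1.** *Let $\mathcal L$ be in PSPACE. Given $x$, one can in polynomial time either determine that $x\notin\mathcal L$, or construct a graph, an integer $\kappa\ge1$, and cliques $C,C'$ with more than $\kappa$ vertices each, such that the following holds. If $x\in\mathcal L$, some route has width at least $\kappa+1$. Otherwise, every route has width less than $2\kappa/|x|$.*

*Proof.* Repeating the verifier along an expander walk (Ajtai, Komlós & Szemerédi 1987) reduces $1/2$ to $1/|x|$, with $O(\log|x|)$ random bits and queries. Let $R\ge4$ be the number of random strings, and put $\kappa=R-2$. We may assume that $\sigma$ and $\sigma'$ are always accepted, since otherwise $x\notin\mathcal L$.

A vertex consists of a random string and an assignment of $0$, $1$ or "?" to the bits that it queries, such that the verifier accepts however the question marks are filled in. Two vertices are adjacent if their random strings differ and no bit is $0$ in one and $1$ in the other. The proofs $\sigma,\sigma'$ define cliques $C,C'$ of size $R$.

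Suppose $x\in\mathcal L$. To flip a bit, exchange the vertices that read it, one at a time, for vertices with "?" at that bit. Then exchange these, one at a time, for vertices with the new value. Each exchange is a removal followed by an addition, so the width is at least $R-1$.

Conversely, given a route, start from $\sigma$ and maintain a proof consistent with the current clique. Before a vertex is added, flip one at a time the bits that contradict it. No vertex of the current clique fixes these bits. At the end, flip the bits that differ from $\sigma'$; these are not fixed by $C'$. Every proof visited is consistent with a clique of the route, so it is accepted with probability at least the width divided by $R$. If $x\notin\mathcal L$, the width is therefore less than $R/|x|\le2\kappa/|x|$. ∎

## Fitting Unrestricted Voting Trees

In this section we establish the tractable end of the classification.

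**Theorem 2.** *One can decide in polynomial time whether some voting tree fits a given training set.*

Write $xy$ for the winner of the match between $x$ and $y$, with $xx=x$, and multiply tuples coordinatewise. A set of tuples is *closed* if it is closed under this product.

We say that $x$ *reaches* $y$ if there is a path $x\succ\dots\succ y$, possibly of length zero. The *top cycle* consists of the alternatives that reach all others, and a tournament is *strong* if it equals its top cycle. A *module* is a set $M$ such that each outside alternative beats all of $M$ or loses to all of $M$. We call a strong tournament on at least three alternatives *prime* if its only nonempty modules are the singletons and the whole set.

**Lemma 2.** *Let $X$ be a strong tournament and $Y$ a product of strong tournaments. Let $W\subseteq X\times Y$ be closed, with both projections onto. Say that some elements of $X$ meet if $W$ pairs them all with a single element of $Y$. Each of the following implies $W=X\times Y$:*

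*(a) all elements of $X$ meet;*

*(b) every two elements of $X$ meet;*

*(c) $X$ is prime and some two distinct elements meet.*

*Proof.* (a) Suppose $y$ is paired with all of $X$, and $yy'=y'$. Choose $(x,y')\in W$. If $x'\succ x$, then $(x,y')(x',y)=(x',y')\in W$. Since $X$ is strong, $y'$ is paired with all of $X$. Every element of $Y$ is obtained from $y$ by such steps.

(b) Suppose that any $\ell\ge2$ elements meet, and fix $x_1,\dots,x_{\ell-1}$. The pairs $(x,x')$ for which $x_1,\dots,x_{\ell-1},x,x'$ meet form a closed symmetric relation containing $X\times\{x_1\}$. By (a), this relation is $X\times X$, so any $\ell+1$ elements meet. By induction all elements meet, and (a) applies.

(c) The relation $\rho$ of meeting is reflexive, symmetric and closed, and so are its compositions $\rho^2,\rho^4,\dots$. These stabilize at a closed equivalence relation. Its classes are modules: if $x'\succ a\succ x$ with $x,x'$ equivalent, then $a=xa$ is equivalent to $x'=x'a$. By primality the limit is $X\times X$. By (b), if $\rho^{2^{j+1}}$ is $X\times X$ then so is $\rho^{2^j}$. Hence $\rho=X\times X$, and (b) applies. ∎

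Consider a tournament whose top cycle is not a singleton. Repeatedly contracting proper modules partitions the top cycle into *blocks* that form a prime tournament $Q$. This takes polynomial time, since the smallest module containing a pair is found by repeatedly adding alternatives that split the current set.

Let $\pi:A\to Q\cup\{\bot\}$ send each alternative in the top cycle to its block, and all others to an element $\bot$ that loses to every block. We call $(Q,\pi)$ the *type* of the tournament. Since $\pi(xy)=\pi(x)\pi(y)$, the image under $\pi$ of a tree's winner depends only on the type. We call this image the tree's *value* in that type.

**Lemma 3.** *If $(Q_1,\pi_1),\dots,(Q_g,\pi_g)$ are distinct types, then every tuple in $Q_1\times\dots\times Q_g$ is the tuple of values of some tree.*

*Proof.* Let $W$ be the set of tuples of values in which $\bot$ does not occur. It contains the tuple of any tree that uses all alternatives, and it is closed under multiplication by the tuple of any tree. It projects onto each $Q_j$, since we can present challengers along a path in $Q_j$.

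We show by induction on $|J|\ge 2$ that the projection $W_J$ onto a set $J$ of coordinates is the full product. If two tuples of $W_J$ differ in exactly one coordinate, this follows from Lemma 2(c). Suppose that no two do.

If $|J|\ge3$, choose $x'\succ x$ in one coordinate and $y'\succ y$ in a second. By induction, $W_J$ contains tuples $(x',y,\alpha)$ and $(x,y',\beta)$ that agree in all remaining coordinates. Their product $(x',y',\alpha\beta)$ differs from one of them in exactly one coordinate, a contradiction.

If $|J|=2$, say $J=\{1,2\}$, then $W_J$ is the graph of an isomorphism $f:Q_1\to Q_2$. Put $f(\bot)=\bot$. Multiplying by a leaf $a$ shows that $w\,f(\pi_1(a))=w\,\pi_2(a)$ for all $w\in Q_2$. Distinct elements of $Q_2\cup\{\bot\}$ act differently on $Q_2$: the element $\bot$ moves nothing, whereas a block $\beta$ moves some block to $\beta$ and none elsewhere. Hence $\pi_2=f\circ\pi_1$, and the two types are equal, again a contradiction. ∎

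*Proof of Theorem 2.* The algorithm is recursive, and all tournaments are restricted to the current set $A$ of permitted leaf labels.

1. While some example $(T,y)$ has an alternative that $y$ does not reach, remove that alternative from $A$. Reject if the winner of any example is removed.
2. Group by type the examples whose top cycle is not a singleton. Reject if the winners in some group lie in different blocks.
3. Call the algorithm on each group, with the block containing its winners in place of $A$. Accept if all calls accept.

Each example is passed to at most one call, which has fewer alternatives. So there are $O(km)$ calls.

Suppose that a tree fits. Its winner reaches every leaf label through other leaf labels, so Step 1 removes none of them. In each group the tree has a single value $M$, so Step 2 does not reject. Retain the leaves whose entire path to the root has value $M$. The resulting minor has labels in $M$ and the same winners on this group. By induction, the algorithm accepts.

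Suppose that the algorithm accepts. By induction, group $j$ is fit by a tree $t_j$ with labels in its block $M_j$. Choose a block $M_j^-$ that $M_j$ beats. By Lemma 3, we can present challengers with independently prescribed values in all types. So we can extend $t_j$ to a tree $u_j$ as follows. In type $j$, every challenger has value $M_j^-$, so the winner of $t_j$ survives. In each other type $j'$, the challengers lead the value along a path to $M_{j'}^-$ and keep it there.

Similarly, extend a tree that uses all of $A$ to a tree $u_0$ with value $M_j^-$ in every type $j$. Then $u_0\cdot u_1\cdots u_g$ fits every group. In each remaining example, the required winner beats everyone in $A$ and labels a leaf, so it wins too. ∎

**Remark 1.** The algorithm decides existence; it does not bound the size of a fitting tree. It also applies to balanced trees, since any tree can be balanced by replacing leaves with subtrees that carry a single label (Procaccia et al. 2007, Remark 1).

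## Fitting Voting Trees of Bounded Rank

We now give the reduction on which all our hardness results rest.

**Theorem 3.** *Fix $r\ge1$. Suppose we are given a graph $G$, an integer $\kappa\ge1$, cliques $C,C'$ with more than $\kappa$ vertices each, and a rational $\epsilon\in(0,1)$. In time polynomial in $|G|$ and $1/\epsilon$, one can construct a training set $S$ with the following properties.*

1. *If there is a route of width at least $\kappa+1$, then $S$ is fit by a tree of shape $\mathrm{Comb}(N,r-1)$, where $N$ is polynomial in $|G|$, $1/\epsilon$ and the length of the route.*
2. *If a tree of rank at most $r$ agrees with more than an $\epsilon$ fraction of $S$, then there is a route of width at least $\epsilon\kappa/16$.*

Think of the current winner of each example as a pebble. When the same challenger is presented in many examples, the pebbles that it beats merge and never separate again. The *core* of our construction makes it impossible to move many pebbles without merging them, unless they trace a route. Above the core lies a *corridor*, which prevents challengers of low rank from treating the pebbles differently.

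### The Construction

Let $G$ have vertex set $V$, with $|V|=\nu$. Choose a prime $p\ge(64\nu/\epsilon)^2$ within a constant factor of this bound. Call two points $b,b'\in\mathbb F_p^2$ *incident* if $b_2+b'_2=b_1b'_1$. The points incident with $b$ form a line, and different points $b$ give different lines.

Let $I=\{1,\dots,\kappa\}\times\mathbb F_p^2$, with a fixed linear order. An element $i=(s,b)$ of $I$ is a *token*, with *slot* $s$ and *point* $b$. Fix distinct $c_1,\dots,c_\kappa\in C$ and distinct $c'_1,\dots,c'_\kappa\in C'$.

**The core.** For each token $i=(s,b)$, the core contains:

- the positions $(\theta,v,i)$, for $\theta\in\mathbb Z_3$ and $v\in V$, of *height* $0$;
- the *entry* position $(*,c_s,i)$, of height $1$.

The first coordinate is the *phase*. The successor of phase $\theta\in\mathbb Z_3$ is $\theta+1$, and the successor of $*$ is $0$. The *cell* of $(\theta,v,(s,b))$ is $(\theta,v,s)$. There are at most $4\nu\kappa$ cells, each with $p^2$ positions. Order the cells linearly, with entry cells first.

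Two cells *conflict* in any of the following cases:

- their vertices are distinct and nonadjacent;
- their vertices are equal and their slots differ;
- one is an entry cell, and the vertex of the other is not in $C$.

Matches in the core are decided by three rules.

- **(C1)** If the cells conflict, the position in the earlier cell wins, unless the two points are incident, in which case it loses.
- **(C2)** If the cells do not conflict and the phases are equal, the smaller token wins.
- **(C3)** If the cells do not conflict and one phase is the successor of the other, the position in the successor phase wins iff the tokens are equal.

Matches left undecided, here and below, are fixed arbitrarily.

**The corridor.** Let $K=\lceil2^r\ln(2/\epsilon)\rceil$. Put $e_j=1+j(r+1)$ for $0\le j\le K$, and $L=e_K$. For $1\le j\le K$, *section* $j$ consists of the *layers* $\ell$ with $e_{j-1}<\ell\le e_j$. For such a layer put $d_\ell=e_j-\ell$, so that $0\le d_\ell\le r$.

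The corridor contains a position $[\ell,i,w]$ for each layer $\ell$, token $i$, and string $w\in\{0,1\}^{d_\ell}$. A *key* $\varphi$ chooses a string $\varphi_\ell\in\{0,1\}^{d_\ell}$ for every layer. Under this key, the height of $[\ell,i,w]$ is $\ell$ plus the Hamming distance between $w$ and $\varphi_\ell$. Positions in section $j$ therefore have height at most $e_j$.

Finally, add a position $z_i$ of height $L+1$ for each token $i$. The *clean* positions are the entry positions, the positions $[\ell,i,\varphi_\ell]$, and the $z_i$. Each token has exactly one clean position at each height from $1$ to $L+1$.

We extend the core to a tournament $T_\varphi$ by deciding all other matches as follows.

- **(H1)** If the heights differ by at least two, the higher position wins.
- **(H2)** If the heights differ by one, the lower position wins, unless both are clean and their tokens differ.
- **(H3)** At equal heights, a clean position beats one that is not clean. Among clean positions, the smaller token wins.

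Throughout $T_\varphi$, *a match lowers the height of the incumbent by at most one.*

**The examples.** The alternatives are the core positions, the corridor positions, and one further alternative $z$. There is an example $(\varphi,i)$ for each key $\varphi$ and token $i=(s,b)$. Its tournament is obtained from $T_\varphi$ by deleting all $z_{i'}$ with $i'\ne i$ and renaming $z_i$ as $z$. Its required winner is $y_i=(0,c'_s,i)$.

There are $2^{Kr(r+1)/2}$ keys, which is polynomial in $1/\epsilon$ for fixed $r$. So the construction takes polynomial time.

### From Routes to Trees

**Lemma 4.** *The training set has property 1 of Theorem 3.*

*Proof.* We start with the leaf $z$ and describe the challengers.

*Descending the corridor.* Suppose for the moment that we can present clean positions directly. For $\ell=L,\dots,1$, present the clean positions of height $\ell$ in increasing order of their tokens. Consider example $(\varphi,i)$, whose incumbent is the clean position of token $i$ at height $\ell+1$. By (H2), it defeats the challengers of tokens $i'<i$ and loses to the challenger of token $i$. The new incumbent defeats the later challengers by (H3), or by (C2) when $\ell=1$. So the example reaches the entry position of token $i$.

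If $\ell=1$ or $d_\ell=0$, the clean position does not depend on the key, and we present it as a leaf. Otherwise, split $\{0,1\}^{d_\ell}$ into two halves according to the first bit. For each half, present a perfect tree of depth $d_\ell-1$ whose leaves are the positions $[\ell,i',w]$ in that half, and whose levels branch on the remaining bits.

The winner of every subtree is its leaf closest to $\varphi_\ell$. Indeed, by induction, the two contestants at a node have the same token and heights differing by one, so the lower wins by (H2). One half therefore yields the clean position. The other yields a position of height $\ell+1$ that is not clean. By (H2) and (H3), the latter loses to every clean position of height $\ell$ or $\ell+1$. So the two challengers together have the same effect as the clean position.

*Following the route.* We convert the route into a sequence $v^0,\dots,v^J$ of $\kappa$-tuples, from $(c_s)$ to $(c'_s)$. Each tuple will have distinct entries. Consecutive tuples will lie in a common clique and differ in at most one slot.

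Keep the tuple inside the current clique of the route. Before one of its entries is removed, replace that entry with an unused vertex of the next clique; one exists because the width exceeds $\kappa$. On arrival in $C'$, a spare vertex allows us to reach $(c'_s)$ in at most $2\kappa$ further changes. Repeat the last tuple until $3$ divides $J$.

In round $j=0,\dots,J$, present the leaves $(j\bmod3,\,v^j_s,\,i)$ for all tokens $i=(s,b)$, in increasing order. The cells used in one round do not conflict with each other or with those of the previous round. The cells of round $0$ do not conflict with the entry cells. By (C3) and (C2), the incumbent of example $(\varphi,i)$ changes exactly once in each round, to the challenger of token $i$. It ends at $y_i$.

Every factor of the resulting product is a perfect tree of depth at most $r-1$. We pad each to depth $r-1$ as in Remark 1. ∎

### From Trees to Routes

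Only the alternative $z$ distinguishes between examples with the same key. We first show that a challenger of low rank cannot carry this information down the corridor.

**Lemma 5.** *Let $u$ be a tree of rank at most $r-1$ in which $z$ occurs. For all but an $\epsilon/2$ fraction of the keys $\varphi$, the winner of $u$ has height at least $3$ in every example $(\varphi,i)$.*

*Proof.* For $1\le j\le K$, let $A_j$ consist of $z$ and the positions in sections $j,\dots,K$. Delete from $u$ all leaves with labels outside $A_j$. The resulting minor has a leaf of depth at most $r-1$. Fix such a leaf, and let $a_j$ be its label.

For a uniformly random key, let $E_j$ be the event that $a_j$ has height at least $e_j$. If $a_j$ is $z$ or lies in a later section, then $E_j$ is certain. Otherwise $a_j=[\ell,i',w]$ lies in section $j$, and $E_j$ says that $\varphi_\ell$ is the complement of $w$. Thus the events are independent, and each has probability at least $2^{-r}$. The probability that none occurs is at most $(1-2^{-r})^K\le\epsilon/2$.

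Suppose that $E_j$ occurs, and follow the path in $u$ from the chosen leaf to the root. At most $r-1$ of the subtrees hanging off this path contain a label from $A_j$. Each of them lowers the height by at most one. Every other subtree has a winner of height at most $e_{j-1}$, which by (H1) loses to any position of height at least $e_{j-1}+2$. By induction along the path, the height never falls below
$$e_j-(r-1)=e_{j-1}+2\ge3.\qquad∎$$

Next we show that a transitive set cannot have many positions in each of two conflicting cells. Put $\lambda=\lfloor p^{3/2}\rfloor+1$. A cell is *heavy* for a set of positions if it contains at least $2\lambda$ of them.

**Lemma 6.** *If a set of core positions induces a transitive tournament, then no two of its heavy cells conflict.*

*Proof.* Suppose that two do. Scan their positions in the transitive order, starting from the top, until $\lambda$ positions from one cell have been seen. At least $\lambda$ positions from the other cell remain. This gives $\lambda$ positions in one cell that all beat $\lambda$ positions in the other. Let $X$ and $Y$ be the corresponding sets of points. By (C1), either every pair in $X\times Y$ is incident, or none is.

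The first case is impossible, since two lines share at most one point. For the second, let $f(y)$ count the points of $X$ incident with $y\in\mathbb F_p^2$. Then $\sum_yf(y)=\lambda p$ and $\sum_yf(y)^2\le\lambda p+\lambda(\lambda-1)$. Hence
$$\sum_y\big(f(y)-\lambda/p\big)^2=\sum_yf(y)^2-\lambda^2\le\lambda p .$$
So $f$ vanishes on at most $p^3/\lambda<\lambda$ points, and it cannot vanish on $Y$. ∎

**Lemma 7.** *Place $q\ge\epsilon|I|/2$ pebbles on positions of $T_\varphi$ of height at least $2$. Present a sequence of challengers, moving a pebble to the challenger whenever the challenger beats its position. If the pebbles end on $q$ distinct positions of the form $y_i$, then there is a route of width at least $\epsilon\kappa/16$.*

*Proof.* Pebbles that coincide stay together, so no two ever coincide. Hence each challenger moves at most one pebble, and that challenger loses to the positions of all the other pebbles. Once every pebble has moved, their positions are therefore transitive: of any two pebbles, the one that moved more recently loses.

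Every pebble must at some time move to height $1$. Let $\tau$ be the last step at which a pebble moves to a position of positive height. By the end of this step all pebbles have moved. None is left at height $2$ or more, since it would need another such move. So step $\tau$ moves a pebble to an entry position $a$, and from then on the pebbles occupy a transitive subset of the core.

Let $X$ be the set of occupied positions at any time from step $\tau$ on, possibly with one pebble omitted. Let $\Gamma(X)$ be the set of vertices of its heavy cells. By Lemma 6, $\Gamma(X)$ is a clique. The same lemma shows that heavy cells with the same vertex have the same slot, so each vertex belongs to at most four heavy cells.

The number of pebbles that are omitted or lie in cells that are not heavy is at most
$$1+4\nu\kappa(2\lambda-1)\le16\nu\kappa p^{3/2}\le\epsilon\kappa p^2/4 .$$
Since $q\ge\epsilon\kappa p^2/2$, the heavy cells hold at least $\epsilon\kappa p^2/4$ pebbles. Each cell holds at most $p^2$, so $|\Gamma(X)|\ge\epsilon\kappa/16$.

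Just after step $\tau$, every pebble other than the one on $a$ occupies a position that beats $a$. A cell whose vertex is outside $C$ conflicts with the cell of $a$ and comes later in the order. By (C1), only $p<2\lambda$ of its positions beat $a$, so it is not heavy. Thus $\Gamma(X)\subseteq C$ at this time. At the end, $\Gamma(X)\subseteq C'$.

Regard each later move as first lifting a pebble and then putting it down. Each of these operations changes $\Gamma(X)$ by at most one vertex. To complete the route, begin by shrinking $C$ to the first of these cliques, and finish by enlarging the last one to $C'$. ∎

We can now combine the lemmas.

*Proof of Theorem 3.* Property 1 is Lemma 4. For property 2, let $t$ have rank at most $r$ and agree with more than an $\epsilon$ fraction of $S$. Write $t=u_0\cdots u_N$, with all factors of rank at most $r-1$.

A tree without $z$ has the same winner in all examples with a given key. Since the $y_i$ are distinct, it agrees with at most a $1/|I|<\epsilon$ fraction of $S$. So $z$ occurs in $t$. Let $u_j$ be the last factor that contains it.

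At most an $\epsilon/2$ fraction of the keys are exceptions to Lemma 5 for $u_j$. Hence there is a key $\varphi$ that is not an exception, and for which $t$ agrees with at least $\epsilon|I|/2$ examples $(\varphi,i)$. For each of these examples, put a pebble on the winner of $u_0\cdots u_j$, regarded as a position of $T_\varphi$. This position equals or beats the winner of $u_j$, so its height is at least $2$.

The later factors do not contain $z$, so their winners do not depend on $i$. They form a single sequence of challengers that takes the pebbles to distinct positions $y_i$. Lemma 7 supplies the route. ∎

**Remark 2.** The construction also gives an unconditional separation. Apply it with $r+1$ in place of $r$ to a single edge, with $C=C'=V$ and $\kappa=1$. By Lemma 4, the training set is fit by a tree of rank $r+1$. A tree of rank at most $r$ either omits $z$ or is subject to Lemma 5, so it agrees with at most an $\epsilon$ fraction. Thus, for every $r$ and $\epsilon$, there is a rule of rank $r+1$ and a distribution under which no tree of rank at most $r$ has accuracy above $\epsilon$.

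## Computational Complexity of Hereditary Classes

We are now in a position to classify all hereditary classes.

**Theorem 4.** *Let $\mathcal H$ be a fixed hereditary class of shapes.*

1. *If $\mathcal H$ is finite or contains every shape, then FIT$(\mathcal H)$ is in P.*
2. *Otherwise, FIT$(\mathcal H)$ is PSPACE-complete. Moreover, there is $\gamma>0$, depending on $\mathcal H$, for which the following two cases are PSPACE-hard to distinguish, given $k\ge2$ examples: some tree with shape in $\mathcal H$ agrees with all of them; or every such tree agrees with at most $k^{1-\gamma}$ of them.*

The proof uses one more lemma. It shows that every intermediate class is close enough to a class of bounded rank for Theorem 3 to apply.

**Lemma 8.** *For every intermediate class $\mathcal H$ there are integers $r,\mu\ge1$ with the following properties.*

*(a) $\mathcal H$ contains $\mathrm{Comb}(N,r-1)$ for every $N$.*

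*(b) For every voting tree $t$ with shape in $\mathcal H$, there are at most $\mu$ trees of rank at most $r$ such that, in every tournament, one of them has the same winner as $t$.*

*Proof.* An infinite class has unbounded depth, so $\mathcal H$ contains every $\mathrm{Comb}(N,0)$. Every shape is a minor of a perfect tree, so $\mathcal H$ omits some $P_d$. Hence there is a largest $r\ge1$ satisfying (a). Choose $N$ with $\mathrm{Comb}(N,r)\notin\mathcal H$, and put $\mu=2^N$.

Call a node of $t$ *large* if its subtree has rank at least $r$. If no node is large, $t$ itself satisfies (b). Otherwise, consider the large nodes that have no large child. Their subtrees are disjoint, have rank exactly $r$, and contain $P_r$ as a minor. There are fewer than $\mu$ of them. If there were at least $\mu$, keeping one copy of $P_r$ in each would leave a tree of depth at least $N$ with its leaves replaced by copies of $P_r$. That tree has $\mathrm{Comb}(N,r)$ as a minor.

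For each such node $w$, obtain $t_w$ by deleting every large subtree that hangs off the path from the root to $w$. The remaining subtrees off this path have rank less than $r$, so $t_w$ has rank $r$.

Given a tournament, walk down from the root through large nodes. Whenever both children are large, choose one whose winner is also the winner at the parent. The walk ends at a node $w$ with no large child. The deletions that produce $t_w$ change no winner along the walk, so $t_w$ and $t$ have the same winner. ∎

*Proof of Theorem 4.* If $\mathcal H$ is finite, its shapes have polynomially many labelings, and we try them all. If it contains every shape, we apply Theorem 2. Assume from now on that $\mathcal H$ is intermediate.

*Membership in PSPACE.* By Kruskal's theorem (1960), every infinite set of shapes contains one that is a minor of another. So there are finitely many minimal shapes outside $\mathcal H$. Let $n_0$ bound their numbers of leaves. The *summary* of a tree is the set of shapes of its minors with at most $n_0$ leaves. A summary has constant size and determines membership in $\mathcal H$. The summary of $t\cdot u$ is determined by those of $t$ and $u$.

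Since $\mathcal H$ omits some $P_d$, its members can be evaluated with a stack of size $d$. A nondeterministic machine can therefore guess a tree while evaluating it on all examples. Each stack entry holds a summary and $k$ winners. Each step pushes a leaf or combines the top two entries. The machine accepts when a single entry remains, with the required winners and a permitted summary. This uses polynomial space, and NPSPACE = PSPACE (Savitch 1970).

*Hardness.* Take $r$ and $\mu$ from Lemma 8. Given a sufficiently long instance $x$ of a language $\mathcal L$ in PSPACE, apply Lemma 1 and then Theorem 3 with $\epsilon=32/|x|$. Short instances, and those that Lemma 1 decides outright, are mapped to fixed training sets.

If $x\in\mathcal L$, a tree of shape $\mathrm{Comb}(N,r-1)\in\mathcal H$ fits $S$. If $x\notin\mathcal L$, every route has width less than $2\kappa/|x|=\epsilon\kappa/16$. So every tree of rank at most $r$ agrees with at most an $\epsilon$ fraction of $S$. By Lemma 8(b), every tree with shape in $\mathcal H$ agrees with at most a $32\mu/|x|$ fraction.

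Finally, $k\le|x|^c$ for a constant $c$. For long $x$, the last fraction is at most $|x|^{-1/2}\le k^{-\gamma}$, where $\gamma=1/(2c)$. ∎

The fitting trees in this reduction may be exponentially large. With a different source of routes, the same construction applies to polynomial-size trees, for which Procaccia et al. showed that polynomially many examples suffice.

**Theorem 5.** *Fix an intermediate class $\mathcal H$ and $\alpha\in(0,1)$. Unless NP = RP, there is no randomized algorithm with the following guarantee. For every distribution on tournaments, and every target tree with shape in $\mathcal H$ and at most $n$ leaves, the algorithm runs in time polynomial in $m$ and $n$. With probability at least $2/3$, it outputs a tree with shape in $\mathcal H$ whose probability of agreeing with the target exceeds $\alpha$.*

*Proof.* Take $r$ and $\mu$ from Lemma 8, and fix a positive rational $\epsilon\le\alpha/\mu$. Given a graph $G_0$ and an integer $\kappa$, it is NP-hard to distinguish whether $G_0$ has a clique of size $\kappa+1$ or has only cliques of size less than $\epsilon\kappa/16$ (Feige et al. 1996; Arora et al. 1998).

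Following Ito et al. (2011), add two disjoint cliques $C,C'$ of size $\kappa+1$. Join both completely to $G_0$, and put no edges between them. Apply Theorem 3 to the resulting graph.

In the first case, we can add the large clique of $G_0$, remove $C$, add $C'$, and remove the large clique. This route has width $\kappa+1$ and length $O(\kappa)$. So $S$ is fit by a polynomial-size tree with shape in $\mathcal H$.

In the second case, the first clique of any route that avoids $C$ lies inside $G_0$. So every route has width less than $\epsilon\kappa/16$. By Theorem 3 and Lemma 8, no tree with shape in $\mathcal H$ agrees with more than an $\alpha$ fraction of $S$.

Run the learner on the uniform distribution over $S$, stopping it at its polynomial time bound. Accept if its output has shape in $\mathcal H$ and agrees with more than an $\alpha$ fraction of $S$. Both tests take polynomial time, the first by computing summaries. This is an RP algorithm for an NP-hard problem. ∎

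## Conclusions

We have classified the hereditary restrictions on the shape of a voting tree by the complexity of fitting examples. Finite classes and the unrestricted class are in P. Every other class is PSPACE-complete, and remains hard if almost all examples may be discarded. These are worst-case statements, so they are compatible with the good behavior that Procaccia et al. observed for almost chains on small random instances.

Two questions remain open. First, our hard instances are tailored to the class. We do not know what happens when the data come from an almost chain but the learner may use trees of a larger constant rank. Second, our examples are arbitrary tournaments. We do not know whether the dichotomy persists for majority relations of a bounded number of voters.
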